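# Beyond 1 − 1/e with Deterministic Policies in Dynamic Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to sell limited inventories is to decide in advance which assortment each customer type sees at each time period. Fadin and Topaloglu (2026) show that any locally-optimal policy of this form earns at least $\frac12-\epsilon$ of the revenue of the best sampling-based inventory-agnostic policy. De-randomizing the fluid linear programming policy gives $1-1/e\approx0.632$, which is the best guarantee that we know of against this benchmark. We give a deterministic polynomial-time algorithm that finds a locally-optimal policy with a guarantee of $0.71-\epsilon$, using the same model and the same static assortment optimization oracle. We also improve the guarantee when the smallest inventory $c_{\min}$ is large, reducing the leading term of the loss from $1/\sqrt{2\pi c_{\min}}$ to $1/(4\sqrt{\pi c_{\min}})$. Lastly, we show that exchanges of any fixed size cannot by themselves guarantee more than $\frac12$, and that a guarantee of $0.97$ is NP-hard.

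## 1. Introduction

Consider a firm that sells limited inventories of several products over a finite horizon. Customers of different types arrive one at a time, and each chooses within the assortment shown to her. An optimal policy tracks the inventories of all products and is difficult to compute, so it is common to use policies that ignore the remaining inventories and draw assortments from fixed distributions. Fadin and Topaloglu (2026) show that these sampling-based inventory-agnostic policies can be de-randomized without loss. Thus, the best of them offers a deterministic sequence of assortments. Their main theorem states that if no change in a single assortment improves such a sequence, then it earns at least half of the revenue of the best one.

One half is not the number to beat for an algorithm. Sampling from the fluid linear program and de-randomizing already gives $1-1/e$, and no policy can guarantee a larger fraction of the fluid bound. We ask whether one can do better against the best deterministic sequence, and we show that one can.

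**Technical Contributions:** We improve both the constant factor and the large-inventory guarantee, and we give limits on further improvement.

*A Guarantee of 0.71.* Our main result is a deterministic polynomial-time algorithm that returns a locally-optimal policy with a guarantee of $0.71-\epsilon$ (Theorem 3.1). Independent sampling performs poorly when a product could have been sold almost surely in a single time period. Because a customer buys at most one product, each time period has at most one product with demand probability above one half, so these large demands can be coordinated through a bipartite matching. The difficulty is that rounding the matching correlates the demands for the other products in the same assortments. We therefore coordinate only a chosen set of products, and we build the cost to the other products into a concave program.

*Large Inventories.* The guarantee of the fluid policy has a loss of about $1/\sqrt{2\pi c_{\min}}$. By optimizing a bound on the variance of the demand together with its mean, we divide this leading term by $2\sqrt2$ (Theorem 4.1).

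*Limits.* Our guarantee is for a particular locally-optimal policy. This restriction is necessary, because the factor $\frac12$ is tight for arbitrary locally-optimal policies, even if we exchange the assortments of any fixed number of time periods at once (Proposition 5.1). We also show that a guarantee of $0.97$ is NP-hard (Proposition 5.2). The best constant between $0.71$ and $0.97$ remains open.

**Related Literature:** The closest work is Fadin and Topaloglu (2026), from which we take the model, the benchmark and the de-randomization step. Guarantees relative to the fluid linear program appear in Ma et al. (2021), Feng et al. (2024) and Bai et al. (2025). Feige and Vondrák (2010) go beyond $1-1/e$ for submodular welfare, and Kell and Sun (2021) study allocation with concave-additive valuations. In those problems, an item benefits one agent, whereas an assortment creates demand for many products at once.

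Several of our tools come from earlier work. Optimizing a concave expression for the value of a Poisson rounding appears in Dughmi et al. (2011). Soma and Yoshida (2017) improve on $1-1/e$ under a cardinality constraint by extracting a part of the objective that can be rounded without loss. Rounding along alternating paths is due to Ageev and Sviridenko (2004) and Gandhi et al. (2006), and its convexity argument for submodular objectives is due to Calinescu et al. (2011). Section 4 uses iterative rounding in the style of Karp et al. (1987). Our hardness proof adapts the reduction of Chakrabarty and Goel (2010) for budgeted allocation.

**Organization:** Section 2 gives the model. Section 3 proves the guarantee of $0.71$, Section 4 treats large inventories, and Section 5 gives the limits. Appendix A verifies the elementary inequalities used in Section 3.

## 2. Model

The sets of products, customer types and time periods are $\mathcal N$, $\mathcal J$ and $\mathcal T$, with sizes $n$, $m$ and $T$. Product $i$ has revenue $r_i\ge0$ and integer inventory $c_i\ge1$. We set $c_{\min}=\min_i c_i$. Independently across time periods, the customer at time period $t$ has type $j$ with probability $\lambda_{jt}$. When offered assortment $S$, she chooses product $i$ with probability $\phi_{ij}(S)$, which is zero for $i\notin S$. Demand for a product without inventory is lost.

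We assume substitutability, so $\phi_{ij}(S\cup\{\ell\})\le\phi_{ij}(S)$ for $i\in S$. As in Fadin and Topaloglu (2026), we can evaluate choice probabilities and solve the static problem $\max_S\sum_i\rho_i\phi_{ij}(S)$ for any $\rho\ge0$ in polynomial time. We can then also solve it for $\rho$ of arbitrary sign. We replace the negative entries with zero, solve, and remove those products from the solution, which is optimal by substitutability.

A *menu* $M=(S_1,\dots,S_m)$ lists one assortment for each type. Under menu $M$, the demand probability of product $i$ at time period $t$ is $p_{it}(M)=\sum_j\lambda_{jt}\phi_{ij}(S_j)$, and
$$\sum_{i\in\mathcal N}p_{it}(M)\le1.\tag{1}$$
A policy draws a menu independently at each time period. It is *deterministic* if each menu is fixed. For independent Bernoulli random variables $B(u_t)$ and a Poisson random variable $\mathrm{Poi}(y)$, define
$$F_c(u_1,\dots,u_T)=\mathbb E\min\Big\{c,\sum_tB(u_t)\Big\},\qquad \Psi_c(y)=\mathbb E\min\{c,\mathrm{Poi}(y)\}.$$
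A policy $\mu$ with demand probabilities $u_{it}$ earns $\mathsf{rev}(\mu)=\sum_ir_iF_{c_i}(u_{i1},\dots,u_{iT})$.

The function $F_c$ is nondecreasing, is affine in each coordinate, and has nonpositive mixed second derivatives (Fadin and Topaloglu 2026, Section 4). In particular, the revenue is affine in the demand vector of each time period. Thus, we can *de-randomize* a policy without loss by replacing its random menus, one at a time, with the best menus in their supports.

We use $\mathsf{opt}^{\mathsf{det}}$ for the revenue of the best deterministic policy, which is therefore also the revenue of the best sampling-based inventory-agnostic policy. We assume that it is positive. A deterministic policy is *locally-optimal with threshold $\delta$* if changing the assortment of one type at one time period never increases its revenue by more than $\delta$.

The function $\Psi_c$ is increasing and concave, with $\Psi_c'(y)=e^{-y}\sum_{k<c}y^k/k!$. Also, $\Psi_c(c)=(1-\gamma_c)c$, where $\gamma_c=e^{-c}c^c/c!$ is decreasing in $c$. We have
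$$F_c(u_1,\dots,u_T)\ \ge\ \Psi_c\Big(\sum_tu_t\Big)\ \ge\ (1-\gamma_c)\min\Big\{c,\sum_tu_t\Big\}.\tag{2}$$
For the first inequality, replace the Bernoulli random variables one at a time, using $\mathbb E\,g(\mathrm{Poi}(u))\le g(0)+u(g(1)-g(0))$ for concave $g$. The second inequality is by concavity. Applying (2) to a fluid solution gives the known guarantee $1-\gamma_{c_{\min}}$, where $\gamma_1=1/e$ and $\gamma_c\sim1/\sqrt{2\pi c}$.

If $c_{\min}\ge T$, then the myopic assortments are optimal. Otherwise, truncating the inventories at $T$ changes neither the revenues nor $c_{\min}$. We therefore assume that $c_i\le T$.

## 3. A Locally-Optimal Policy with a Guarantee of 0.71

In the next theorem, we give our main result.

**Theorem 3.1 (Performance Guarantee).** *For any $\epsilon\in(0,\frac12)$, a deterministic algorithm with running time polynomial in the input size and $1/\epsilon$ finds a deterministic policy $\mu$ with*
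$$\mathsf{rev}(\mu)\ \ge\ (0.71-\epsilon)\,\mathsf{opt}^{\mathsf{det}}.$$
*Furthermore, $\mu$ is locally-optimal with threshold $\epsilon\,\mathsf{rev}(\mu)/(mT)$.*

The proof has three parts. We formulate a concave program whose optimal value is at least $0.71\,\mathsf{opt}^{\mathsf{det}}$. We show how to round a solution of this program when a given set of products is protected through a matching. Finally, we choose the protected set so that the rounded policy earns the value of the program.

We first collect the numerical facts that we need. Throughout, we set
$$\alpha=0.71,\qquad b=2.07,\qquad \bar u=1-\frac1b,\qquad \beta(q)=\frac{1-bq}{1-4q/3},$$
so that $1/b<\frac12<\bar u$. We set $\theta(s,d)=0$ for $s<0.4$ and $\theta(s,d)=0.24/(1+d/2)$ for $s\ge0.4$. The proof of the next lemma is in Appendix A.

**Lemma 3.2 (Elementary Inequalities).**

*(i) We have $u\ge-\alpha\ln(1-u)$ on $[0,\bar u]$, and $u\ge-\alpha b(1-u)\ln(1-u)$ on $[\bar u,1)$.*

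*(ii) If $0\le u\le q<1/b$, then $q\beta(q)\le0.19$ and $(1-0.24\,\beta(q))\,u\ge-\alpha\ln(1-u)$.*

*(iii) If $s\in[0,1]$, $0\le h\le d\le0.19$ and $\theta=\theta(s,d)$, then $\theta+(1-\theta)e^{-h}\le e^{-0.76h}$.*

*(iv) For $s,d,\theta$ as in (iii) and $v=1-\alpha(1-s)$, we have*
$$(1-\theta)e^{-s}+\theta\Big(1-s-\frac{4d}3\Big)e^{d/3}\ \le\ \Big(\frac{1-\alpha-\theta d}{v}\Big)^{v}.$$

### A Concave Program with Labels

Let $\mathcal U=\{i:c_i=1\}$. We attach a label $k\in\mathcal U\cup\{0\}$ to each menu. Label $i$ means that the time period is a candidate to be matched with product $i$, and label $0$ means that it is not a candidate. The variable $x_{tk}(M)\ge0$ is the probability of using menu $M$ with label $k$ at time period $t$. For a label $k$, a product $\ell$ and $i\in\mathcal U$, define the linear functions
$$h_{k\ell}=\sum_{t,M}x_{tk}(M)\,p_{\ell t}(M),\qquad y_\ell=h_{0\ell}+0.76\sum_{i\in\mathcal U\setminus\{\ell\}}h_{i\ell},$$
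$$z_i=\sum_{t,M}x_{ti}(M),\qquad w_i=h_{ii},\qquad d_i=z_i-w_i,\qquad s_i=w_i-\frac{d_i}3.$$
Thus, $y_\ell$ discounts the demand that product $\ell$ receives from menus labeled with other products. By (1), we have $d_i\ge0$ and
$$h_{i\ell}\le d_i\qquad\text{for all }\ell\ne i.\tag{3}$$
We credit the products with the sales
$$W_\ell=\Psi_{c_\ell}(y_\ell)\ \text{ for }\ell\notin\mathcal U,\qquad W_i=\alpha-\alpha(1-s_i)\exp\Big(-\frac{y_i+d_i/3}{\alpha(1-s_i)}\Big)\ \text{ for }i\in\mathcal U,$$
where $W_i=\alpha$ if $s_i=1$. Letting $W(x)=\sum_\ell r_\ell W_\ell$, our program is
$$\max_{x\ge0}\Big\{W(x)\ :\ \sum_{k,M}x_{tk}(M)=1\ \ \forall t\in\mathcal T;\quad z_i\le1,\ \ d_i\le0.19,\ \ s_i\ge0\ \ \forall i\in\mathcal U\Big\}.\tag{4}$$

**Lemma 3.3 (Solving the Program).** *We can find a $(1-\epsilon)$-approximate solution to (4), with support of polynomial size, in time polynomial in the input size and $1/\epsilon$.*

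*Proof.* For $i\in\mathcal U$, we can write
$$W_i=\alpha s_i+\alpha(1-s_i)\,\Psi_1\Big(\frac{y_i+d_i/3}{\alpha(1-s_i)}\Big),$$
which is a nonnegative linear term plus a perspective of $\Psi_1$. For $\eta=\epsilon/2$, interpolate $\Psi_c$ linearly at the points $0,\eta,\eta(1+\eta),\eta(1+\eta)^2,\dots$, and keep the interpolant constant after the first point at which $\Psi_c\ge(1-\eta)c$. The interpolant lies between $(1-\eta)\Psi_c$ and $\Psi_c$. It is a minimum of polynomially many affine functions with nonnegative coefficients, which we round down to rationals with relative error at most $\eta$.

With this replacement, (4) is a linear program with polynomially many constraints. For fixed $t$ and $k$, separating the dual constraints of the variables $x_{tk}(M)$ amounts to maximizing a linear function of $(p_{\ell t}(M):\ell\in\mathcal N)$ over menus. This is one static problem for each type. The ellipsoid method therefore finds an optimal solution with polynomial support in polynomial time (Grötschel et al. 1988). ∎

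In the next lemma, we compare the program with the benchmark.

**Lemma 3.4 (Value of the Program).** *The optimal value of (4) is at least $\alpha\,\mathsf{opt}^{\mathsf{det}}$.*

*Proof.* Let $u_{it}$ be the demand probabilities of an optimal deterministic policy. For $i\in\mathcal U$, choose a time period $t(i)$ that maximizes $u_{it}$ and set $q_i=1-u_{i,t(i)}$. Call $i$ *peaked* if $q_i<1/b$. By (1), distinct peaked products have distinct time periods $t(i)$.

We construct $x$ from the menus of the optimal policy. For peaked $i$, the menu at time period $t(i)$ receives label $i$ with probability $\beta(q_i)\in(0,1]$. All remaining probability goes to label $0$. For peaked $i$, we get
$$z_i=\beta(q_i),\qquad d_i=q_i\beta(q_i),\qquad s_i=1-bq_i.$$
These quantities are zero for the other products in $\mathcal U$. Thus, $x$ is feasible by Lemma 3.2(ii).

Fix a product $\ell$, drop its index, and write $F=F_c(u_1,\dots,u_T)$. It suffices to show that $W_\ell\ge\alpha F$. Set $\tilde u_t=(1-0.24\,\beta(q_i))u_t$ if $t=t(i)$ for a peaked product $i\ne\ell$, and set $\tilde u_t=u_t$ otherwise. Then $\sum_t\tilde u_t$ equals $y$ if $\ell\notin\mathcal U$, and it equals $y+w$ if $\ell\in\mathcal U$. In a discounted time period, (1) gives $u_t\le q_i<\bar u$. Therefore, parts (i) and (ii) of Lemma 3.2 yield
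$$\tilde u_t\ge-\alpha\ln(1-u_t)\ \text{ if }u_t\le\bar u,\qquad\qquad \tilde u_t=u_t\ \text{ if }u_t>\bar u.\tag{5}$$

*Case 1: $c=1$ and the product is not peaked.* Here $s=d=w=0$ and all $u_t\le\bar u$. By (5), we get $W_\ell=\alpha(1-e^{-y/\alpha})\ge\alpha(1-\prod_t(1-u_t))=\alpha F$.

*Case 2: $c=1$ and the product is peaked.* If $q=0$, then $W_\ell=\alpha\ge\alpha F$. Otherwise, $1-s=bq\in(0,1)$. Because $u_{t(\ell)}-s=(b-1)q=\bar u\,bq$, we have
$$y+\frac d3=y+w-s=\bar u\,bq+\sum_{t\ne t(\ell)}\tilde u_t.$$
For each $t\ne t(\ell)$, we have $\exp(-\tilde u_t/(\alpha bq))\le1-u_t$. If $u_t\le\bar u$, this follows from (5) and $bq<1$. If $u_t>\bar u$, it follows from $q\le1-u_t$ and the second inequality in Lemma 3.2(i). Also, $e^{-\bar u/\alpha}\le1-\bar u=1/b$ by Lemma 3.2(i). Thus,
$$W_\ell\ \ge\ \alpha-\alpha\,bq\cdot\frac1b\prod_{t\ne t(\ell)}(1-u_t)\ =\ \alpha F.$$

*Case 3: $c\ge2$.* Let $L$ be the sum of $u_t$ over the time periods with $u_t>\bar u$, and let $Y$ be the sum of $\tilde u_t$ over the others. Then $W_\ell=\Psi_c(L+Y)$. The random variable $B(u)$ is stochastically dominated by $\mathrm{Poi}(-\ln(1-u))$. Using this fact with (5) for the second group and Jensen's inequality for the first, we get
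$$F\ \le\ H(L):=\mathbb E\min\{c,\,L+\mathrm{Poi}(Y/\alpha)\}.$$
As a function of $L$, $H$ is affine between consecutive integers and constant beyond $c$, whereas $\Psi_c(L+Y)$ is concave and increasing. Thus, it suffices to show that $\Psi_c(k+Y)\ge\alpha H(k)$ for $k=0,\dots,c$. By concavity, $\alpha H(k)=\alpha k+\alpha\Psi_{c-k}(Y/\alpha)\le\alpha k+\Psi_{c-k}(Y)$, where $\Psi_0=0$. Letting $N\sim\mathrm{Poi}(k)$ and $N'\sim\mathrm{Poi}(Y)$ be independent, it remains to show that
$$X=\min\{c,N+N'\}-\min\{c-k,N'\}$$
has mean at least $\alpha k$.

We always have $X\ge\min\{k,N\}$. This settles $k=0$. It also settles $k\ge2$, because $1-\gamma_k\ge1-2e^{-2}>\alpha$. For $k=1$, we additionally have $X\ge2$ when $N\ge2$ and $N'\le c-2$, and $X\ge1$ when $N=0$ and $N'\ge c$. Therefore,
$$\mathbb EX\ \overset{(a)}{\ge}\ 1-\frac1e+\Big(1-\frac2e\Big)\mathbb P\{N'\ne c-1\}\ \overset{(b)}{\ge}\ \Big(1-\frac1e\Big)\Big(2-\frac2e\Big)\ >\ \alpha,$$
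where $(a)$ uses $\mathbb P\{N=0\}\ge\mathbb P\{N\ge2\}=1-2/e$, and $(b)$ uses $\mathbb P\{N'=c-1\}\le\gamma_{c-1}\le1/e$. ∎

### Rounding with a Protected Set

Fix a feasible solution $x$ to (4) with polynomial support. For $\boldsymbol\theta\in[0,1]^{\mathcal U}$, define
$$Q_\ell=e^{-h_{0\ell}}\prod_{i\in\mathcal U\setminus\{\ell\}}\big(\theta_i+(1-\theta_i)e^{-h_{i\ell}}\big),$$
$$\Gamma(\boldsymbol\theta)=\sum_{\ell\notin\mathcal U}r_\ell\,\Psi_{c_\ell}(-\ln Q_\ell)+\sum_{i\in\mathcal U}r_i\Big\{1-\theta_id_i-\big[(1-\theta_i)e^{-w_i}+\theta_i(1-z_i)\big]Q_i\Big\}.$$
We view $\theta_i$ as the probability of protecting product $i$. In the next lemma, we show that $\Gamma$ is attainable at the indicator vector $\mathbf 1_A$ of any set $A$.

**Lemma 3.5 (Rounding Along a Matching).** *For any $A\subseteq\mathcal U$, we can find in polynomial time a deterministic policy with revenue at least $\Gamma(\mathbf 1_A)$.*

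*Proof.* Consider the bipartite graph between $\mathcal T$ and $A$. To edge $(t,i)$, associate the distribution of the menu at time period $t$ under $x$, conditional on label $i$. Let $\hat p_{it}$ be the demand probability of product $i$ under this distribution. To time period $t$, associate the *default* distribution, which is conditional on the label not being in $A$. Let $\bar p_{\ell t}$ be its demand probabilities. When a conditioning event has probability zero, we use any menu.

For a fractional matching $\xi$, let $\rho_t=1-\sum_i\xi_{ti}$ and $\zeta_i=1-\sum_t\xi_{ti}$ be the slacks of the vertices. Set $G_\ell=F_{c_\ell}(\rho_1\bar p_{\ell1},\dots,\rho_T\bar p_{\ell T})$ and
$$\Phi(\xi)=\sum_{\ell\notin A}r_\ell\,G_\ell+\sum_{i\in A}r_i\Big\{\sum_t\xi_{ti}\,\hat p_{it}+\zeta_i\,G_i\Big\}.$$

We start from $\xi_{ti}=\sum_Mx_{ti}(M)$, which is a fractional matching by the constraints of (4). At this point, we have $\sum_t\xi_{ti}\hat p_{it}=w_i$, $\zeta_i=1-z_i$ and $\sum_t\rho_t\bar p_{\ell t}=\sum_{k\notin A}h_{k\ell}$. Evaluating $Q_\ell$ at $\mathbf 1_A$, the first inequality in (2) gives
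$$G_\ell\ge\Psi_{c_\ell}(-\ln Q_\ell)\ \text{ for }\ell\notin\mathcal U,\qquad G_i\ge1-e^{-w_i}Q_i\ \text{ for }i\in\mathcal U\setminus A,\qquad G_i\ge1-Q_i\ \text{ for }i\in A.$$
Because $w_i+1-z_i=1-d_i$, we get $\Phi(\xi)\ge\Gamma(\mathbf 1_A)$.

While $\xi$ has fractional edges, choose a cycle of such edges, or a maximal path if there is no cycle. Add $\tau$ and $-\tau$ to its edges alternately. An endpoint of the path has no other edge with a positive value, so $\xi$ remains a fractional matching as long as the changed edges stay in $[0,1]$. Only the slacks of the endpoints change. We check that $\Phi$ is convex in $\tau$.

- For a cycle, or a path between two products, all $G_\ell$ are constant, so $\Phi$ is affine.
- For a path between two time periods $t$ and $t'$, the slacks $\rho_t$ and $\rho_{t'}$ move in opposite directions. Each $G_\ell$ is convex, because $F_{c_\ell}$ is affine in each coordinate and has nonpositive mixed second derivatives. The factors $\zeta_i$ are constant and nonnegative.
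- For a path between time period $t$ and product $i$, the slacks $\rho_t$ and $\zeta_i$ move in the same direction. Thus, $\zeta_iG_i$ is a product of two affine functions whose slopes have a nonnegative product, so it is convex. All other terms are affine.

Moving $\tau$ to the better end of its interval does not decrease $\Phi$ and makes one more edge integral. After at most $nT$ steps, we have an integral matching $\xi$.

Consider the policy that uses the distribution of edge $(t,i)$ when $t$ is matched with $i$, and the default distribution when $t$ is unmatched. By monotonicity of $F_c$, each product $\ell$ has expected sales at least $G_\ell$, and a product $i$ matched with $t$ has expected sales at least $\hat p_{it}$. Thus, this policy earns at least $\Phi(\xi)$, and so does its de-randomization. ∎

### Choosing the Protected Set

It remains to find a set $A$ for which $\Gamma(\mathbf 1_A)$ reaches the objective value of $x$.

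**Lemma 3.6 (A Good Protected Set).** *We can find $A\subseteq\mathcal U$ with $\Gamma(\mathbf 1_A)\ge W(x)-\epsilon\,\mathsf{opt}^{\mathsf{det}}$ in polynomial time.*

*Proof.* Set $\theta_i=\theta(s_i,d_i)$. We first show that $\Gamma(\boldsymbol\theta)\ge W(x)$. By (3) and Lemma 3.2(iii), we have $Q_\ell\le e^{-y_\ell}$ for every product. For $\ell\notin\mathcal U$, this gives $\Psi_{c_\ell}(-\ln Q_\ell)\ge W_\ell$.

For $i\in\mathcal U$, drop the index and set $Y=y+d/3$ and $v=1-\alpha(1-s)$. We have
$$\begin{aligned}
\theta d+\big[(1-\theta)e^{-w}+\theta(1-z)\big]Q\ &\overset{(a)}{\le}\ \theta d+\Big[(1-\theta)e^{-s}+\theta\Big(1-s-\frac{4d}3\Big)e^{d/3}\Big]e^{-Y}\\
&\overset{(b)}{\le}\ \theta d+\Big(\frac{1-\alpha-\theta d}v\Big)^ve^{-Y}\\
&\overset{(c)}{\le}\ 1-\alpha+(1-v)\,e^{-Y/(1-v)}\ =\ 1-W_i.
\end{aligned}$$
Here, $(a)$ uses $Q\le e^{-y}$, $w=s+d/3$ and $z=s+4d/3\le1$. Inequality $(b)$ is Lemma 3.2(iv). Inequality $(c)$ is the arithmetic-geometric mean inequality with weights $v$ and $1-v$. If $v=1$, then we read the term with factor $1-v$ as zero, and $(c)$ follows from $Y\ge0$. Thus, $\Gamma(\boldsymbol\theta)\ge W(x)$.

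Next, $\Gamma$ is convex in each $\theta_i$ separately. Indeed, $Q_\ell$ is affine in $\theta_i$ and $Q_i$ does not depend on $\theta_i$, so the terms for $\mathcal U$ are affine. The function $Q\mapsto\Psi_c(-\ln Q)$ is convex on $(0,1]$, because its derivative $-\sum_{k<c}(-\ln Q)^k/k!$ is nondecreasing. We can therefore set the coordinates of $\boldsymbol\theta$ to zero or one, one at a time, without decreasing $\Gamma$.

To make these comparisons with finite precision, let $R_0\le\mathsf{opt}^{\mathsf{det}}$ be the largest expected revenue attainable in a single time period. Evaluating $\Gamma$ within $\epsilon R_0/(2n)$ takes polynomial time and loses at most $\epsilon R_0$ over all coordinates. ∎

**Proof of Theorem 3.1.** We run the following algorithm, using accuracy $\epsilon/2$ in the first two steps.

**Step 1.** Compute an approximate solution $x$ to (4) by Lemma 3.3.

**Step 2.** Choose the protected set $A$ by Lemma 3.6.

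**Step 3.** Obtain a deterministic policy $\mu$ by Lemma 3.5.

**Step 4.** While changing one assortment multiplies $\mathsf{rev}(\mu)$ by more than $1+\epsilon/(mT)$, make that change.

By Lemma 3.4, after Step 3 we have
$$\mathsf{rev}(\mu)\ \ge\ W(x)-\tfrac\epsilon2\,\mathsf{opt}^{\mathsf{det}}\ \ge\ \big((1-\tfrac\epsilon2)\alpha-\tfrac\epsilon2\big)\mathsf{opt}^{\mathsf{det}}\ \ge\ (\alpha-\epsilon)\,\mathsf{opt}^{\mathsf{det}}.$$
Step 4 only increases the revenue, and it stops after $O(mT/\epsilon)$ changes because the revenue never exceeds $\mathsf{opt}^{\mathsf{det}}$. The revenue is affine in the demand vector of one time period, so the best change for a given type and time period solves a static problem. ∎

We can start Step 4 from the better of $\mu$ and the de-randomized fluid policy. The output then also earns $1-\gamma_{c_{\min}}$ of the fluid bound. By Proposition 5.1 of Fadin and Topaloglu (2026), removing sold-out products from the offered assortments does not decrease the revenue, so both guarantees hold under inventory-aware execution as well.

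## 4. Performance Guarantee Under Large Inventories

Labels also help when the inventories are large, because a demand probability close to one contributes little variance. The next theorem improves the leading term of the loss $\gamma_{c_{\min}}\sim1/\sqrt{2\pi c_{\min}}$. The improvement is asymptotic, and we have not optimized the second-order term.

**Theorem 4.1 (Large Inventories).** *A deterministic polynomial-time algorithm finds a deterministic policy $\mu$ with*
$$\mathsf{rev}(\mu)\ \ge\ \Big(1-\frac1{4\sqrt{\pi c_{\min}}}-\frac{37}{c_{\min}}\Big)\,\mathsf{opt}^{\mathsf{det}}.$$

Let $Z$ be a standard normal random variable with density $f$, and set $K(\Delta,\sigma)=\mathbb E(\Delta+\sigma Z)^+$ for $\sigma\ge0$. This function is convex, is nondecreasing and $1$-Lipschitz in $\Delta$, and satisfies $\partial K/\partial\sigma=f(\Delta/\sigma)\le0.4$.

Goldstein (2010) shows that if $X_t$ are independent with mean zero and total variance $V>0$, then the Wasserstein distance between $\sum_tX_t$ and $\sqrt VZ$ is at most $\sum_t\mathbb E|X_t|^3/V$. Thus, if $N$ is a sum of independent Bernoulli random variables with mean $a$ and variance $V$, then
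$$\big|\,\mathbb E(N-c)^+-K(a-c,\sqrt V)\,\big|\le1.\tag{6}$$
Using $(x-\eta)^+\le x^2/(4\eta)$ for $\eta>0$ and $V\le a$, we also have
$$\mathbb E(N-c)^+\le\frac a{4(c-a)}\ \text{ if }a<c,\qquad \mathbb E(c-N)^+\le\frac a{4(a-c)}\ \text{ if }a>c.\tag{7}$$

We now allow every product as a label, along with label $0$. Define
$$a_\ell=\sum_{t,k,M}x_{tk}(M)\,p_{\ell t}(M),\qquad g_\ell=\sum_{t,M}\Big\{x_{t\ell}(M)\big(1-p_{\ell t}(M)\big)+\sum_{k\ne\ell}x_{tk}(M)\,p_{\ell t}(M)\Big\},$$
$$\sigma_\ell=\frac{g_\ell}{\sqrt{2c_\ell}}+\sqrt{\frac{c_\ell}8}\ \ge\ \sqrt{g_\ell}.$$
For integral $x$, the total demand for product $\ell$ has mean $a_\ell$ and variance at most $g_\ell$.

Let $\tilde K$ be a maximum of polynomially many rational affine functions with $K-1\le\tilde K\le K$ on $[-T,T]\times[0,2T]$. Approximate tangent planes on a grid give such a function, because $K$ is convex and Lipschitz. With the penalties $P_\ell=(\tilde K(a_\ell-c_\ell,\sigma_\ell)-3)^+$, consider the problem
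$$\max_{x\ge0}\Big\{\sum_\ell r_\ell\,(a_\ell-P_\ell)\ :\ \sum_{k,M}x_{tk}(M)=1\ \ \forall t\in\mathcal T\Big\}.\tag{8}$$
This problem can be written as a linear program, which we solve as in Lemma 3.3.

**Lemma 4.2 (Value of the Penalized Program).** *The optimal value of (8) is at least $\big(1-\frac1{4\sqrt{\pi c_{\min}}}\big)\big(1-\frac1{2c_{\min}}\big)\mathsf{opt}^{\mathsf{det}}$.*

*Proof.* Start from an optimal deterministic policy. While some product $\ell$ has expected demand above $2c_\ell+1$, delete it from all assortments of one time period in which it is offered. By substitutability, no demand probability of another product decreases. At the end, a product that was never deleted has lost no sales. Any other product has expected demand above $2c_\ell$, so its expected sales are at least $c_\ell-\frac12$ by (7). Thus, we keep at least $1-1/(2c_{\min})$ of the revenue.

Label each time period with the product whose demand probability exceeds $\frac12$, or with $0$ if there is none. Fix a product and drop its index. Let $N$ be its total demand, $V$ the variance of $N$, $F$ its expected sales and $\Delta=a-c$. We have $g=\sum_t\min\{u_t,1-u_t\}$, so $V\le g\le2V$ and $g\le a\le3c$. It follows that $\sqrt V\le\sigma\le2.5\sqrt c$ and
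$$\sigma-\sqrt V\ \le\ \sqrt{\frac c8}+\frac{g-\sqrt{gc}}{\sqrt{2c}}\ \overset{(a)}{\le}\ \frac{c+2|\Delta|}{\sqrt{8c}}\ \overset{(b)}{\le}\ \frac{F+3|\Delta|+\sigma}{\sqrt{8c}},$$
where $(a)$ uses $g-\sqrt{gc}\le(g-c)^+\le|\Delta|$, and $(b)$ uses $c-F=\mathbb E(c-N)^+\le|\Delta|+\sigma$.

By convexity, $K(\Delta,\sigma)\le K(\Delta,\sqrt V)+(\sigma-\sqrt V)f(\Delta/\sigma)$. Using (6), $f\le1/\sqrt{2\pi}\le0.4$ and $|\Delta|f(\Delta/\sigma)\le\sigma/4$, we get
$$K(\Delta,\sigma)\ \le\ \mathbb E(N-c)^++1+\frac F{4\sqrt{\pi c}}+\frac{1.15\,\sigma}{\sqrt{8c}}\ \le\ \mathbb E(N-c)^++\frac F{4\sqrt{\pi c}}+3.$$
Because $F=a-\mathbb E(N-c)^+$, we obtain $a-P\ge(1-\frac1{4\sqrt{\pi c}})F$. Weighting by the revenues and adding over the products gives the result. ∎

**Lemma 4.3 (Rounding the Penalized Program).** *Given a feasible solution to (8) with polynomial support and objective value $R$, we can find in polynomial time a deterministic policy $\mu$ with $(1+36/c_{\min})\,\mathsf{rev}(\mu)\ge R$.*

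*Proof.* Let $x$ be the given solution, and use hats for the quantities of a new solution $\hat x\ge0$ on the same support. We maximize $\sum_\ell r_\ell\hat a_\ell$ subject to the equalities in (8) and the side constraints $\hat a_\ell\le a_\ell$ and $\hat g_\ell\le g_\ell$. By (1), the coefficients of each variable in the side constraints are nonnegative and sum to at most $3$.

Take an optimal vertex and freeze its integral variables. Suppose that the set $E$ of fractional variables is nonempty, that they belong to $T'$ time periods, and that $J$ side constraints remain. Because we are at a vertex, we have
$$0<\sum_{e\in E}(1-\hat x_e)=|E|-T'\le J.$$
By averaging, the left side of some remaining side constraint would grow by at most $3$ even if all variables in $E$ were raised to one. We drop this constraint and solve again. The process ends with an integral solution satisfying
$$\sum_\ell r_\ell\hat a_\ell\ge\sum_\ell r_\ell a_\ell,\qquad \hat a_\ell\le a_\ell+3,\qquad \hat g_\ell\le g_\ell+3.$$

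Fix a product, and let $\hat F$ be its expected sales under the resulting policy $\mu$. By (6), its expected lost demand satisfies
$$\hat a-\hat F\ \le\ 1+K\big(a-c+3,\ \sigma+3/\sqrt{2c}\big)\ \le\ K(a-c,\sigma)+5\ \le\ P+9.$$
If $\hat a\ge c/2$, then $\hat F\ge c/4$ by (2), so $\hat a-\hat F\le P+36\hat F/c$. If $\hat a<c/2$, then (7) and (2) give $\hat a-\hat F\le\hat a/(2c)\le\hat F/c$. In both cases, $(1+36/c)\hat F\ge\hat a-P$. Weighting by the revenues and adding over the products gives the result. ∎

**Proof of Theorem 4.1.** Apply Lemma 4.3 to an optimal solution of (8). By Lemma 4.2, the relative loss is at most $\frac1{4\sqrt{\pi c_{\min}}}+\frac1{2c_{\min}}+\frac{36}{c_{\min}}$. ∎

## 5. Limits on Performance Guarantees

In this section, all inventories are one. Each customer type has a list of products and chooses the first offered product on its list. This choice model satisfies substitutability, and its static problem is trivial. A type with an empty list takes any unassigned arrival probability. We first show that larger exchanges cannot replace Steps 1 to 3 of our algorithm.

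**Proposition 5.1 (Tightness of One Half).** *For any integer $k\ge1$ and $\epsilon>0$, there is an instance with a deterministic policy $\mu$ such that no change in the menus of at most $k$ time periods improves $\mu$, yet $\mathsf{rev}(\mu)\le(\frac12+\epsilon)\,\mathsf{opt}^{\mathsf{det}}$.*

*Proof.* For an integer $H>k$, take two products with $r_1=1$ and $r_2=1-k/H$. At the first time period, a customer with list $(1,2)$ arrives. At each of the next $H^2$ time periods, a customer with list $(1)$ arrives with probability $1/H$. Let $\mu$ offer product 1 at the first time period and nothing afterwards, so $\mathsf{rev}(\mu)=1$.

Change at most $k$ menus. If the first customer still buys product 1, then the revenue is one. Otherwise, it is at most $r_2+k/H=1$. However, offering product 2 first and product 1 afterwards earns $r_2+1-(1-1/H)^{H^2}$, which tends to 2 as $H$ grows. ∎

In the next proposition, we rule out an approximation scheme.

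**Proposition 5.2 (Hardness).** *It is NP-hard to find a policy with revenue at least $0.97\,\mathsf{opt}^{\mathsf{det}}$, even when all revenues and inventories are one.*

*Proof.* Consider a system of linear equations modulo 2, each with three distinct variables. For any $\eta>0$, Håstad (2001) shows that it is NP-hard to distinguish whether some assignment satisfies at least $1-\eta$ of the equations or every assignment satisfies at most $\frac12+\eta$ of them.

We regularize the system by a standard copying argument. Replace a variable that has $D$ occurrences with $D$ copies. Replace an equation whose variables have $D_1,D_2,D_3$ copies with its $D_1D_2D_3$ versions on these copies, each of weight $1/(D_1D_2D_3)$. Choosing a random copy of each variable shows that the largest satisfiable fraction of the weight is unchanged. Each variable now lies in equations of total weight one. If there are $\nu$ variables, then the total weight is $\nu/3$.

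For each variable $v$, create products $(v,0)$ and $(v,1)$, and one time period at which a customer listing both arrives. Fix a large integer $H$. For each equation of weight $\omega$ and each of its four satisfying assignments, create a type listing the three corresponding products. This type has $3H$ time periods of its own, and it arrives at each with probability $\omega/(5H)$. The expected number of these equation customers is $0.8\nu$.

Suppose that assignment $\tau$ satisfies at least $1-\eta$ of the weight. Sell $(v,1-\tau_v)$ to the customer of variable $v$. In a satisfied equation, one type agrees with $\tau$ on all three variables, and each of the other three types agrees on a different single variable. We can therefore direct $4H$ time periods of this equation to each of its three products $(v,\tau_v)$. If $f_v\le1$ is the satisfied weight at $v$, then $(v,\tau_v)$ sells with probability at least $1-e^{-0.8f_v}\ge f_v(1-e^{-0.8})$. Thus,
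$$\mathsf{opt}^{\mathsf{det}}\ \ge\ \nu\big(1+(1-\eta)(1-e^{-0.8})\big).$$

Suppose instead that every assignment satisfies at most $\frac12+\eta$ of the weight. By monotonicity, there is an optimal deterministic policy in which the customer of each variable $v$ chooses a product, which we write as $(v,1-\tau_v)$. In an equation violated by $\tau$, the complement of $\tau$ is a satisfying assignment, and its type lists none of the products $(v,\tau_v)$. The total expected demand for these products is therefore at most $0.8\nu(1-\frac14(\frac12-\eta))=(0.7+0.2\eta)\nu$. Using $1-u\ge e^{-u/(1-u)}$ for $u\le1/(5H)$ and concavity, we get
$$\mathsf{opt}^{\mathsf{det}}\ \le\ \nu\Big(2-\exp\Big(-\frac{0.7+0.2\eta}{1-1/(5H)}\Big)\Big).$$
As $\eta\to0$ and $H\to\infty$, the ratio of the two bounds tends to $(2-e^{-0.7})/(2-e^{-0.8})<0.9696$. Because the revenue of a policy can be computed in polynomial time, a $0.97$-approximation distinguishes the two cases. ∎

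## Appendix A. Proof of Lemma 3.2

Let $L(u)=-\ln(1-u)/u=\sum_{k\ge0}u^k/(k+1)$. On $[0,1)$, the function $L(u)$ is increasing and $(1-u)L(u)$ is decreasing.

*Part (i).* By these monotonicity properties, it suffices to check both inequalities at $u=\bar u$. There, both read $\alpha\ln b\le\bar u$, which holds because $\alpha\ln b<0.5166$ and $\bar u>0.5169$.

*Part (ii).* The inequality $q\beta(q)\le0.19$ is equivalent to $2.07q^2-\frac{3.76}3q+0.19\ge0$. The discriminant is negative, because $(3.76/3)^2<1.571<1.5732=4\cdot2.07\cdot0.19$.

For the second inequality, it suffices to show that $1-\alpha L(q)\ge0.24\,\beta(q)$. We have
$$\Big(1-\frac{4q}3\Big)L(q)=1-\frac56q-\frac13q^2-\frac7{36}q^3-\frac2{15}q^4-\cdots,$$
where all omitted coefficients are negative. Therefore,
$$\Big(1-\frac{4q}3\Big)\big(1-\alpha L(q)\big)-0.24(1-bq)\ \ge\ g(q):=0.05-0.245q+0.236q^2+0.138q^3+0.094q^4.$$
The polynomial $g$ is convex for $q\ge0$, with $g(0.365)>0.00039$ and $0<g'(0.365)<0.001$. Its tangent at $0.365$ is thus positive for all $q\ge0$, and so is $g$.

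*Part (iii).* The claim is equivalent to $\theta(e^h-1)\le e^{0.24h}-1$. For $0\le h\le0.19$, we have
$$e^h-1\ \le\ h\big(1+h/2+h^2/5\big)\ \le\ h(1+h/2)(1+0.12h).$$
Because $\theta\le0.24/(1+h/2)$, we get $\theta(e^h-1)\le0.24h(1+0.12h)\le e^{0.24h}-1$.

*Part (iv).* Here $v=0.29+0.71s$. If $s<0.4$, then $\theta=0$ and the claim is $s+v\ln(0.29/v)\ge0$. The left side is concave in $s$, vanishes at $s=0$ and exceeds $0.008$ at $s=0.4$, so the claim holds.

Let $s\ge0.4$ and set $D=\theta d$. Then $0\le D\le0.042$ and $\theta=0.24-D/2$. The function $(1-s-4d/3)e^{d/3}$ is concave in $d\ge0$, so it is at most its tangent at zero, which is $1-s-(1+s/3)d$. Thus, it suffices to show that
$$\Lambda(s,D)=\Big(\frac{0.29-D}v\Big)^v-\Big(0.76+\frac D2\Big)e^{-s}-\Big(0.24-\frac D2\Big)(1-s)+\Big(1+\frac s3\Big)D$$
is nonnegative on $[0.4,1]\times[0,0.042]$. Because $v\le1$, this function is concave in $D$, so we only need to consider $D=0$ and $D=0.042$. The table gives $10^4\,\Lambda(s,D)$, rounded down.

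| $s$ | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|---|---|---|
| $D=0$ | 223 | 161 | 104 | 63 | 47 | 60 | 104 |
| $D=0.042$ | 104 | 56 | 22 | 12 | 32 | 83 | 166 |

To pass from the grid to the whole interval, we bound the second derivative in $s$. Let $\kappa=\ln(v/(0.29-D))$, so that $0<\kappa<1.4$. Using $0.574\le v\le1$ and $\kappa e^{-v\kappa}\le1/(ev)$, we have
$$\frac{\partial^2\Lambda}{\partial s^2}\ \le\ \alpha^2e^{-v\kappa}\Big((1+\kappa)^2-\frac1v\Big)-\frac{0.76}e\ \le\ \alpha^2(\kappa+2)\,\kappa e^{-v\kappa}-\frac{0.76}e\ \le\ \frac{3.4\,\alpha^2}{0.574\,e}-\frac{0.76}e\ <\ 0.82.$$
Between consecutive grid points, $\Lambda$ therefore falls below its linear interpolant by at most $0.82\cdot(0.1)^2/8<0.0011$. Every grid value is at least $0.0012$, so $\Lambda$ is positive. ∎
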